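\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Epec}{\mathscr{E}}
\newcommand{\Ascr}{\mathcal{A}}
\newcommand{\Cscr}{\mathcal{C}}
\newcommand{\Fscr}{\mathcal{F}}
\newcommand{\Nscr}{\mathcal{N}}
\newcommand{\Sscr}{\mathcal{S}}
\newcommand{\mi}{^{-i}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Necessary and Sufficient Conditions for Equilibrium in Stackelberg v/s Stackelberg Games with Arbitrary Followers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kulkarni and Shanbhag showed that if the leaders' objectives in a multi-leader multi-follower game admit a quasi-potential, then under a compactness assumption an equilibrium exists whatever game the followers play. We determine which objectives carry this guarantee. For continuous objectives that are nowhere locally constant in the followers' variables, it holds if and only if there is one leader profile from which no cycle of improvements can be reached. For real-analytic objectives whose gradients in the followers' variables do not vanish, it holds if and only if the first and second derivatives satisfy two explicit identities. If the identities fail anywhere, then a single follower with a strongly convex quadratic objective already destroys all equilibria, for an open dense set of continuous responses. The existence results assume no potential function, no convexity of the leaders' objectives and no uniqueness of the follower equilibrium. As an application, we find all analytic congestion tariffs that guarantee an equilibrium in a model of communication networks.
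\end{abstract}

\section{Introduction}
In power markets and communication networks, several large agents often commit to decisions before the remaining participants settle into an equilibrium. The objectives of these leaders can usually be written down. The followers' equilibrium usually cannot, and it need not be unique. It is therefore useful to know when the leaders' objectives alone guarantee that the whole game has an equilibrium.

Let $\Nscr=\{1,\dots,N\}$, $N\ge2$, be the set of leaders. Given the decisions $x\mi$ of her rivals, leader $i$ solves
\[
\boxed{\ {\rm L}_i(x\mi)\quad \min_{x_i,y_i}\ \varphi_i(x,y_i)\ \ {\rm s.t.}\ \ x_i\in X_i,\ y_i\in\Sscr(x).\ }
\]
Here $X_i\subseteq\Real^{m_i}$ is compact and convex, and $X=\prod_iX_i$. The follower variables that enter the leaders' objectives range over a closed convex set $Y\subseteq\Real^m$, and $\Sscr(x)\subseteq Y$ is the set of their equilibrium values. The sets $X_i$ and $Y$ have positive dimension and nonempty interior; this is not used in Section~\ref{sec:exist}. Each $\varphi_i$ is continuous on $Z=X\times Y$. We denote the game by $\Epec$ and put
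\[
\Fscr=\{(x,y)\in Z: y\in\Sscr(x)\}.
\]
We call $\Sscr$ \textit{admissible} if $\Fscr$ is compact and $\Sscr(x)\ne\emptyset$ for all $x\in X$.

\begin{definition}[Global Nash equilibrium]
A tuple $(x,y_1,\dots,y_N)$ is an \textit{equilibrium} of $\Epec$ if $(x_i,y_i)$ solves ${\rm L}_i(x\mi)$ for every $i$. If moreover $y_1=\dots=y_N=w$, we call $(x,w)$ a \textit{consensus equilibrium}.
\end{definition}

Equilibria can fail to exist in very simple games \cite{PF}; see \cite{AS} for a survey. One group of existence results uses the form of the follower problem. Either a unique response is substituted into the leaders' objectives \cite{Sherali,Su,HST}, or each leader has followers of her own \cite{FFSS}.

A second group places its structural assumptions on the leaders. Kulkarni and Shanbhag \cite{KS} call $\Epec$ a \textit{quasi-potential game} if $\varphi_i(x,y)=\phi_i(x)+h(x,y)$, where $h$ is common to all leaders and the $\phi_i$ have an exact potential $\pi$ in the sense of \cite{MS}. Their main theorem gives an equilibrium whenever $\pi+h$ attains its minimum on $\Fscr$. They point to the example of \cite{PF} as an obstacle to going beyond this class. Lignola and Morgan \cite{LM} later used weighted potentials to obtain approximate and viscosity solutions for pessimistic leaders. These conditions are sufficient ones, and we know of no earlier condition on the leaders that is both necessary and sufficient. Our contributions are as follows.

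\noindent{\bf (1) Existence without a given potential:} One feasible point from which no improvement cycle can be reached suffices for an equilibrium (Theorem~\ref{thm:exist}). This contains the theorem of \cite{KS}, and covers games that have no ordinal potential. We also obtain approximate equilibria for pessimistic leaders.

\noindent{\bf (2) An exact criterion:} For continuous objectives that are nowhere locally constant in $y$, we characterize those that have an equilibrium for every admissible $\Sscr$ (Theorem~\ref{thm:iff}). Within this class, every sufficient condition on the objectives alone is a special case.

\noindent{\bf (3) A derivative test and a dichotomy:} For analytic objectives with $\nabla_y\varphi_i\ne0$, the criterion reduces to two pointwise identities. Either every admissible follower game yields an equilibrium, or a generic continuous response yields none (Theorem~\ref{thm:dich}).

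Section~\ref{sec:back} gives an example and relates our approach to earlier work. Section~\ref{sec:main} contains the results and their proofs, and Section~\ref{sec:conc} concludes.

\section{Multi-leader multi-follower games: an example and background}\label{sec:back}

\subsection{Congestion control with usage-dependent charges}\label{sec:cong}
User $i$ of a network chooses a rate $x_i$ in an interval $X_i$ and obtains utility $U_i(x_i)$. A network manager then routes the traffic, which results in a congestion level $y\in\Sscr(x)\subseteq\Real$. The user pays a tariff $\tau_i(x_i)>0$ per unit of congestion, so she minimizes
\begin{equation}\label{eq:cong}
\varphi_i(x,y)=\tau_i(x_i)\,y-U_i(x_i).
\end{equation}
The case $\tau_i\equiv1$ is the motivating example of \cite{KS}. Once the tariffs depend on usage, the game is not quasi-potential. Example~\ref{ex:cong} determines which analytic tariffs guarantee an equilibrium however the manager behaves.

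\subsection{A comment on follower games and on acyclicity}
Convexity of the followers' problems does not restrict the shape of $\Fscr$. Given any nonempty compact $\Fscr\subseteq Z$, let two followers choose $(y,\sigma)$ and $(y',\sigma')$ in $Y\times\Real$ to minimize, respectively,
\begin{gather*}
|y-y'|^2+\big(\sigma-\sigma'-\sigma'^2-\dist((x,y'),\Fscr)\big)^2,\\
|y'-y|^2+(\sigma'-\sigma)^2 .
\end{gather*}
Each objective is a strongly convex quadratic in the follower's own variables. The equilibria are exactly the points with $y=y'$, $\sigma=\sigma'=0$ and $(x,y)\in\Fscr$. Thus every admissible $\Sscr$ comes from a convex follower game. A continuous response $s:X\to Y$ comes from a single follower who solves
\begin{equation}\label{eq:single}
\min_{y\in Y}\ \tfrac12|y-s(x)|^2 .
\end{equation}

For ordinary games with compact strategy sets and continuous payoffs, Kukushkin \cite{Kuk} proved that the absence of improvement cycles implies the existence of an equilibrium. That result does not apply here, because the reduced costs $\min_{y\in\Sscr(x)}\varphi_i(x,y)$ can be discontinuous. The theorem of Bergstrom and Walker \cite{Ber,Wal} on maximal elements of acyclic relations needs an openness property that unilateral improvements lack. We recover openness by passing to chains of improvements in $Z$.

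Several other ideas have precedents. Asking which costs guarantee an equilibrium in every game built from them parallels the work of Harks and Klimm \cite{HK} on weighted congestion games. The link between small cycles and symmetry of derivatives is classical in consumer theory \cite{HR}. For ordinary games, cross-derivatives characterize exact potentials \cite{MS} and give necessary conditions for ordinal ones \cite{Ewe}. Our passage from local to global acyclicity rests on a theorem of Haefliger on foliations \cite{Hae}.

\section{Leader objectives that guarantee an equilibrium}\label{sec:main}
Section~\ref{sec:exist} proves existence and Section~\ref{sec:nec} proves the converse. Section~\ref{sec:an} treats analytic objectives, and Section~\ref{sec:ex} returns to the examples. Open subsets and neighborhoods in $X$, $Y$ and $Z$ are understood in the relative topology, while $\inte$ denotes the Euclidean interior.

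\subsection{Existence of global equilibria}\label{sec:exist}
The following notions depend on the objectives and not on $\Sscr$.

\begin{definition}[Moves and safe points]
Let $z=(x,y)$ and $z'=(x',y')$ lie in $Z$. Leader $i$ has a \textit{move} $z\to z'$ if $x'_j=x_j$ for all $j\neq i$ and $\varphi_i(z')<\varphi_i(z)$; we allow $x'=x$. Let $R(z)$ be the set of points reachable from $z$ by one or more moves. A \textit{cycle} is a finite sequence of moves that returns to its start. The point $z$ is \textit{safe} if no point of $R(z)$ lies on a cycle. The set of safe points is denoted by $\Cscr$.
\end{definition}

\begin{definition}[Responsive objectives]
The objectives are \textit{responsive} if, for all $i$ and $x$, the function $\varphi_i(x,\cdot)$ is not constant on any nonempty open subset of $Y$.
\end{definition}

A move from a safe point ends at a safe point. A point of $\Fscr$ is a consensus equilibrium if and only if no move from it ends in $\Fscr$. The key fact is that a single move leaves enough slack for all the other leaders to adjust their decisions slightly.

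\begin{lemma}\label{lem:open}
If the objectives are responsive, then $\{(z,z'):z'\in R(z)\}$ is open in $Z\times Z$.
\end{lemma}
\begin{IEEEproof}
It suffices to treat a single move $z\to z'$, say by leader $i$, since the result can then be applied to the first and last moves of a chain. Choose $\varphi_i(z')<\alpha<\beta<\varphi_i(z)$. The segment $[z,z']$ contains a point $(\hat x,\hat y)$ at which $\alpha<\varphi_i<\beta$, and $\hat x\mi=x\mi$. Take open neighborhoods $A=\prod_jA_j$ of $\hat x$ and $B$ of $\hat y$ such that $\alpha<\varphi_i<\beta$ on $A\times B$.

Put $B_N=B$ and, for $j=N,\dots,1$,
\[
B_{j-1}=\Big\{b\in B:\varphi_j(\hat x,b)>\inf_{B_j}\varphi_j(\hat x,\cdot)\Big\}.
\]
These sets are open. They are nonempty by induction, because $\varphi_j(\hat x,\cdot)$ is not constant on $B_j$. Starting from any $b_0\in B_0$, choose successively $b_j\in B_j$ with $\varphi_j(\hat x,b_j)<\varphi_j(\hat x,b_{j-1})$. Shrink $A$ so that
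\begin{equation}\label{eq:slack}
\varphi_j(u',b_j)<\varphi_j(u,b_{j-1})\quad\forall u,u'\in A,\ j\in\Nscr .
\end{equation}

Let $(u,v)$ and $(u',v')$ be any points of $Z$ with $\varphi_i(u,v)>\beta$, $\varphi_i(u',v')<\alpha$ and $u_j,u'_j\in A_j$ for $j\ne i$. These conditions define neighborhoods of $z$ and $z'$. From $(u,v)$, leader $i$ moves to $((\hat x_i,u\mi),b_0)$. Then leaders $j=1,\dots,N$ act in turn. Leader $j$ replaces $b_{j-1}$ by $b_j$ and, if $j\ne i$, replaces $u_j$ by $u'_j$. These are moves by \eqref{eq:slack}. Finally leader $i$ moves to $(u',v')$.
\end{IEEEproof}

We can now construct a function to minimize. Following Geroch's construction of time functions in general relativity \cite{Ger}, we measure the set of reachable points. Fix a Borel probability measure $\nu$ on $Z$ that is positive on nonempty open sets, and put $V(z)=\nu(R(z))$.

\begin{proposition}\label{prop:V}
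Let the objectives be responsive. Then $\Cscr$ is closed, $V$ is lower semicontinuous, and $V(z')<V(z)$ whenever $z\in\Cscr$ and $z\to z'$. In particular, every minimizer of $V$ over $\Fscr\cap\Cscr$ is a consensus equilibrium.
\end{proposition}
\begin{IEEEproof}
By Lemma~\ref{lem:open}, the set $\{z:q\in R(z)\}$ is open for each $q$. The complement of $\Cscr$ is the union of these sets over all $q$ on cycles, so $\Cscr$ is closed. If $z_k$ converges to $z$, then each $q\in R(z)$ lies in $R(z_k)$ for large $k$. Fatou's lemma gives $V(z)\le\liminf V(z_k)$.

Let $z\in\Cscr$ and $z\to z'$. The set $I=\{q\in R(z):z'\in R(q)\}$ is open. It is nonempty, since it contains any point of $[z,z']$ where the mover's objective takes a strictly intermediate value. It is disjoint from $R(z')$, since otherwise $z'$ would lie on a cycle. Hence $V(z)\ge V(z')+\nu(I)>V(z')$.
\end{IEEEproof}

\begin{theorem}[Existence of global equilibria]\label{thm:exist}
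Let the objectives be responsive and let $\Fscr$ be closed. If $\Fscr$ contains a safe point $z_0$ such that $\Fscr\cap R(z_0)$ is bounded, then $\Epec$ has a consensus equilibrium.
\end{theorem}
\begin{IEEEproof}
Let $K$ be the closure of $K_0=\{z_0\}\cup(\Fscr\cap R(z_0))$. It is a nonempty compact subset of $\Fscr\cap\Cscr$, so $V$ has a minimizer $z$ on $K$. Suppose $z\to z'\in\Fscr$. By Lemma~\ref{lem:open}, $z'$ is reachable from every point near $z$, and hence from a point of $K_0$. Thus $z'\in K_0$. But $V(z')<V(z)$, a contradiction.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm:exist} contains the theorem of \cite{KS}, even for objectives that are not responsive. More generally, let $\varphi_i=\lambda_iP(x,y)+d_i(x\mi)$ with $\lambda_i>0$; quasi-potential games have $\lambda_i=1$ and $P=\pi+h$. Add a follower variable $\sigma\in\Real$ whose equilibrium value is $0$, and add $\lambda_i\sigma$ to $\varphi_i$. This leaves the equilibria unchanged and makes the objectives responsive. Every move lowers $P+\sigma$, so every point is safe. If $z_0$ minimizes $P$ on $\Fscr$, then $\Fscr\cap R(z_0)$ is empty. The set $\Fscr$ is closed under the standing assumptions of \cite{KS}.
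\end{remark}

\subsubsection{Pessimistic formulation}
A pessimistic leader minimizes $\psi_i(x)=\max_{y\in\Sscr(x)}\varphi_i(x,y)$. Even one such leader may have no optimal decision. We therefore seek an \textit{$\varepsilon$-equilibrium}, a profile at which no leader can lower her $\psi_i$ by more than $\varepsilon$. The proof adapts the device of closing a nearly recurrent improvement path (cf.\ \cite{Kuk}), and does not need responsiveness.

\begin{theorem}
Let $\Sscr$ be admissible and suppose $\{x\}\times\Sscr(x)\subseteq\Cscr$ for some $x\in X$. Then the pessimistic game has an $\varepsilon$-equilibrium for every $\varepsilon>0$.
\end{theorem}
\begin{IEEEproof}
Call $x$ good if $\{x\}\times\Sscr(x)\subseteq\Cscr$. For good $x$, let $w(x)$ maximize $\sum_i\varphi_i(x,\cdot)$ over $\Sscr(x)$. Then $w(x)$ maximizes each $\varphi_i(x,\cdot)$ over $\Sscr(x)$. Otherwise some $y\in\Sscr(x)$ would be strictly worse than $w(x)$ for one leader and strictly better for another, which gives a cycle of two moves.

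Suppose there is no $\varepsilon$-equilibrium. From a good $x$, some leader $i$ can deviate to $x'$ with $\psi_i(x')<\psi_i(x)-\varepsilon$. Then $(x,w(x))\to(x',y')$ for all $y'\in\Sscr(x')$, so $x'$ is good. We obtain an infinite chain of safe points $z_t=(x^t,w(x^t))$ in which every move gains more than $\varepsilon$.

By compactness there are $t<t'$ with $|z_t-z_{t'}|$ arbitrarily small. Starting at $z_{t'}$, repeat the steps from $z_t$ to $z_{t'}$, with the same movers choosing the same new decisions and the same new values of $y$. Each point visited is within $|z_t-z_{t'}|$ of its original, so by uniform continuity each step is still a move. The last point is $z_{t'}$, which therefore lies on a cycle. This contradicts its safety.
\end{IEEEproof}

\subsection{Necessity}\label{sec:nec}
A cycle does not by itself exclude an equilibrium, because different leaders may count on different elements of $\Sscr(x)$. The construction below forces them to count on nearly the same one.

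\begin{theorem}[Exact criterion]\label{thm:iff}
For responsive objectives the following are equivalent.
\begin{enumerate}
\item[(a)] $\Epec$ has an equilibrium for every admissible $\Sscr$.
\item[(b)] $\Epec$ has a consensus equilibrium for every admissible $\Sscr$.
\item[(c)] There is $\bar x\in X$ such that $(\bar x,y)$ is safe for all $y\in Y$.
\end{enumerate}
Moreover, $\Epec$ has an equilibrium for every nonempty compact $\Fscr$, with empty values of $\Sscr$ allowed, if and only if $Z$ contains no cycle.
\end{theorem}
\begin{IEEEproof}
Theorem~\ref{thm:exist} gives (c)$\Rightarrow$(b), and (b)$\Rightarrow$(a) is trivial. Suppose (c) fails. Then for every $x$, some point of $\{x\}\times Y$ starts a chain that leads to a cycle. The chain and the cycle form a finite set $\Lambda\subseteq Z$ in which each point $a=(x^a,y^a)$ has a move, by some leader $i(a)$, to a point $a^+\in\Lambda$.

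We first thicken such a set $\Lambda$. For $0<\eta'\le\eta$ and $a\in\Lambda$, put
\begin{align*}
B_a&=\{y\in Y:|y-y^a|\le\eta\},\\
Q_a&=\textstyle\prod_j\{u_j\in X_j:|u_j-x^a_j|\le\eta'\}.
\end{align*}
Fix $\eta$ so small that, for all $\eta'\le\eta$ and $a\in\Lambda$,
\begin{equation}\label{eq:big}
\max_{Q_{a^+}\times B_{a^+}}\varphi_{i(a)}<\min_{Q_a\times B_a}\varphi_{i(a)} .
\end{equation}
By responsiveness, the minimizers of $\varphi_j(x^a,\cdot)$ over $B_a$ form a closed nowhere dense subset of $Y$. So some $b_a\in B_a$ is a minimizer for no $j$. Choose $b_{a,j}\in B_a$ with $\varphi_j(x^a,b_{a,j})<\varphi_j(x^a,b_a)$. Then fix $\eta'$ so small that, for all $a\in\Lambda$ and $j\in\Nscr$,
\begin{equation}\label{eq:small}
\varphi_j(u',b_{a,j})<\varphi_j(u,b_a)\quad\forall u,u'\in Q_a .
\end{equation}
The boxes $Q_a$ and $Q_{a^+}$ have the same factors, except possibly that of leader $i(a)$.

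By compactness, the boxes of finitely many sets $\Lambda$ cover $X$. Let $\Ascr$ be the disjoint union of these sets. Let $\theta(x)$ be the sum of the first coordinates of $x_1,\dots,x_N$. Take $\kappa$ so large that, on every factor of every $Q_a$, the first coordinate ranges over an interval of length at least $1/\kappa$. Choose distinct numbers $\theta_a\in[0,1)$, $a\in\Ascr$, and put
\[
H_a=\{x\in Q_a:\kappa\theta(x)\in\theta_a+\mathbb{Z}\}.
\]
The sets $H_a$ are compact and pairwise disjoint. From any point of $Q_a$, any one leader can reach $H_a$ by changing her own decision. Define an admissible $\Sscr$ by
\[
\Fscr=\bigcup_{a\in\Ascr}\big[(Q_a\times\{b_a\})\cup(H_a\times B_a)\big].
\]

Suppose $(x,y_1,\dots,y_N)$ is an equilibrium. No $(x,y_j)$ lies in a set $Q_a\times\{b_a\}$, since by \eqref{eq:small} leader $j$ would gain by deviating into $H_a\times\{b_{a,j}\}$. So each $(x,y_j)$ lies in a set $H_a\times B_a$, and by disjointness $a$ is the same for all $j$. But then, by \eqref{eq:big}, leader $i(a)$ gains by deviating into $Q_{a^+}\times\{b_{a^+}\}$. Hence (a) fails.

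For the last assertion, use Theorem~\ref{thm:exist} if there is no cycle. If there is one, apply the same construction with $\Ascr$ equal to its set of points.
\end{IEEEproof}

\begin{example}
Condition (c) can hold when no potential exists. Let $X_1=X_2=Y=[0,1]$, $P=2x_1+2x_2+y$ and $\varphi_i=P+q_i(x)\max\{0,P-1\}$, with $q_i\ge0$ continuous. Every move from a point with $P\le1$ lowers $P$, so (c) holds with $\bar x=0$. At the four points $\{\frac12,1\}^2\times\{0\}$, a suitable choice of the $q_i$ gives the objectives any prescribed values above $4$, for instance those of a matching pennies game. Then there is a cycle, which rules out even a generalized ordinal potential \cite{MS} for the game with $\Sscr\equiv\{0\}$.
\end{example}

\subsection{A derivative test for analytic objectives}\label{sec:an}
Throughout this subsection we assume:
\begin{enumerate}
\item[(A)] Each $\varphi_i$ is real-analytic on an open set containing $Z$, and $\nabla_y\varphi_i\ne0$ on $Z$.
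\end{enumerate}
Such objectives are responsive. Let $\xi_1,\xi_2,\dots$ be the scalar coordinates of $x$, and let $i(k)$ be the leader who controls $\xi_k$. Define
\[
n_i=\frac{\nabla_y\varphi_i}{|\nabla_y\varphi_i|},\qquad
r_k=\frac{\partial\varphi_{i(k)}/\partial\xi_k}{|\nabla_y\varphi_{i(k)}|}.
\]
Thus $r_k$ is the rate at which leader $i(k)$ trades $\xi_k$ against the followers' decision. The test has two parts.
\begin{enumerate}
\item[(T1)] $n_1=\dots=n_N=:n$ on $Z$.
\item[(T2)] Whenever $i(k)\ne i(l)$, we have on $Z$
\[
\frac{\partial r_k}{\partial\xi_l}-r_l\,n^\top\nabla_yr_k=\frac{\partial r_l}{\partial\xi_k}-r_k\,n^\top\nabla_yr_l .
\]
\end{enumerate}
Put $O=\inte Z$. By analyticity, an identity in this list that fails at one point of $Z$ fails almost everywhere in $O$. Under (T1), define the nowhere vanishing analytic one-form
\[
\omega=\sum_kr_k\,d\xi_k+n^\top dy .
\]
An \textit{$i$-slice} is a subset of $O$ obtained by fixing $x\mi$. On an $i$-slice, $\omega$ restricts to $d\varphi_i/|\nabla_y\varphi_i|$.

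\begin{lemma}\label{lem:local}
Assume (A) and (T1). If (T2) holds, then $\ker\omega$ is involutive on $O$. If (T2) fails at $z\in O$, then every neighborhood of $z$ contains a cycle.
\end{lemma}
\begin{IEEEproof}
The kernel is spanned by the fields $D_k=\partial/\partial\xi_k-r_kn^\top\nabla_y$ together with the fields in the $y$-directions orthogonal to $n$. Take two of these fields, other than a pair $D_k,D_l$ with $i(k)\ne i(l)$. For some $i$, both are tangent to the $i$-slices and annihilate $\varphi_i$. The same is true of their bracket, which therefore lies in $\ker\omega$. For the remaining pairs, $[D_k,D_l]$ has no $x$-component, and $|n|=1$ gives
\[
\omega([D_k,D_l])=D_lr_k-D_kr_l .
\]
This vanishes exactly when (T2) holds.

Suppose it does not vanish at $z=(x,y)$. After interchanging $k$ and $l$ if necessary, it is positive. From $z$, follow the flows of $D_k,D_l,-D_k,-D_l$ in turn, each for a small time $t$. Each leg stays in a slice of the leader concerned and keeps her objective constant. The end point has the form $(x,y')$ and equals $z+t^2[D_k,D_l](z)+O(t^3)$. Hence $\varphi_1(x,y')>\varphi_1(z)$.

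Now subtract $\eta\,n^\top\nabla_y$ from each of the four fields, where $\eta>0$. Each leg becomes a move, and the end point still has leader profile $x$. For small $\eta$ it is still worse than $z$ for leader $1$, who closes the cycle by moving to $z$.
\end{IEEEproof}

Involutivity provides only local potentials. Moves, however, are jumps, and the mover's objective may rise and fall along the way. To control them we use the following result.

\smallskip
\noindent\textit{Haefliger's theorem} (\cite{Hae}; see \cite[Ch.~VI]{CL}). \textit{If a $C^2$ foliation of codimension one on a manifold has a closed transversal that is homotopic to a point, then some loop in a leaf has a holonomy germ that is the identity on one side of its base point but not on the other.}

\smallskip
An analytic germ cannot behave in this way. So a foliation defined by smooth real-valued submersions with analytic transition maps has no such transversal. We turn a cycle into one by attaching a handle to the space for each move.

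\begin{proposition}\label{prop:acyc}
Under (A), (T1) and (T2), $Z$ contains no cycle.
\end{proposition}
\begin{IEEEproof}
Call an analytic function $p$ on an open subset of $O$ a \textit{first integral} if $dp$ is a positive multiple of $\omega$. By Lemma~\ref{lem:local} and the analytic Frobenius theorem, one exists near each point of $O$. Near a common point, any two are related by $\tilde p=G\circ p$ with $G$ analytic and $G'>0$.

Suppose $z^1\to\dots\to z^q\to z^{q+1}=z^1$ is a cycle. Contracting it slightly towards a point of $O$, we may assume that it lies in $O$.

\textit{Step 1: one first integral for each move.} Fix $a\in\{1,\dots,q\}$. Let $i$ be the leader who makes the move $z^a\to z^{a+1}$, and let $W$ be the $i$-slice containing the segment $J=[z^a,z^{a+1}]$. Let $p$ be a first integral near a point of $J$. On $W$, the differentials of $p$ and $\varphi_i$ are nonzero and are positive multiples of each other. So near that point $\varphi_i=G\circ p$ on $W$, with $G$ analytic and $G'>0$. Then $G\circ p$ is a first integral that agrees with $\varphi_i$ on $W$. Its germ is the only one with this property, because $\varphi_i|_W$ is an open map.

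Cover $J$ by finitely many open balls centered on $J$, each carrying such a function. If two of the balls meet, their intersection is convex and contains a point of $J$, so the two analytic functions agree on it. We obtain a first integral $\Phi_a$ on a convex open neighborhood $O_a\subseteq O$ of $J$, with
\[
\Phi_a(z^a)=\varphi_i(z^a)>\varphi_i(z^{a+1})=\Phi_a(z^{a+1}).
\]

\textit{Step 2: attaching handles.} In $O\times\Real^q\times\Real$, with coordinates $(z,\sigma,u)$, consider the open sets
\begin{align*}
M_0&=O\times(-1,1)^q\times\Real,\\
M_a&=O_a\times\{\sigma:\sigma_a>-1,\ |\sigma_b|<1\ \forall b\ne a\}\times\Real .
\end{align*}
Distinct sets $M_a$, $a\ge1$, meet only inside $M_0$. Scaling $(\sigma,u)$ to zero retracts $M=M_0\cup\dots\cup M_q$ onto the convex set $O\times\{0\}$, so $M$ is contractible.

Let $\chi$ be a smooth function with $\chi=0$ on $(-\infty,1]$ and $\chi(2)=1$. On $M_0$ take the local submersions $(z,\sigma,u)\mapsto p(z)$, where $p$ is a first integral. On $M_a$ take the submersion
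\[
f_a(z,\sigma,u)=\Phi_a(z)+\chi(\sigma_a)\,u .
\]
Since $f_a=\Phi_a$ on $M_a\cap M_0$, these submersions define a smooth foliation of $M$ with increasing analytic transition maps.

\textit{Step 3: a closed transversal.} For small $\eta>0$ put
\[
\zeta=z^a-\eta\nabla\Phi_a(z^a),\qquad\zeta'=z^{a+1}+\eta\nabla\Phi_a(z^{a+1}).
\]
Then $\zeta,\zeta'\in O_a$ and $\Phi_a(\zeta)>\Phi_a(\zeta')$. Also $\Phi_a$ has negative derivative along the segments from $z^a$ to $\zeta$ and from $\zeta'$ to $z^{a+1}$. Join $(z^a,0,0)$ to $(z^{a+1},0,0)$ inside $M_a$ by three arcs, keeping $\sigma_b=0$ for $b\ne a$.
\begin{itemize}
\item With $u=0$, move $z$ linearly from $z^a$ to $\zeta$ while $\sigma_a$ goes from $0$ to $2$.
\item With $\sigma_a=2$ and $0\le t\le1$, let $z(t)=(1-t)\zeta+t\zeta'$ and
\[
u(t)=(1-t)\Phi_a(\zeta)+t\Phi_a(\zeta')-\Phi_a(z(t)).
\]
\item With $u=0$, move $z$ linearly from $\zeta'$ to $z^{a+1}$ while $\sigma_a$ goes from $2$ to $0$.
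\end{itemize}
The arcs fit together because $u(0)=u(1)=0$, and $f_a$ has negative derivative along each of them.

Concatenating over $a$ gives a closed piecewise smooth curve. At each corner both velocities lie in the same open half-space bounded by the tangent space of the leaf, so the corner can be rounded without losing transversality. As $\dim M\ge3$, a small perturbation makes the curve embedded. It is homotopic to a point because $M$ is contractible. This contradicts Haefliger's theorem.
\end{IEEEproof}

For the converse, let $C(X,Y)$ be the space of continuous maps with the uniform metric. Let $\Epec_s$ be the game with the single follower \eqref{eq:single}.

\begin{proposition}\label{prop:generic}
Assume (A). If (T1) or (T2) fails, then the set of $s$ for which $\Epec_s$ has no equilibrium is open and dense in $C(X,Y)$.
\end{proposition}
\begin{IEEEproof}
If responses converge uniformly to $s$, any limit point of their equilibria is an equilibrium of $\Epec_s$. As $X$ is compact, the set is open.

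Lipschitz maps into $\inte Y$ are dense in $C(X,Y)$: approximate by a polynomial map, project onto $Y$, and contract towards an interior point. Fix such a map $s_0$, and let $\delta>0$ be so small that
\[
T=\{(x,y):x\in X,\ |y-s_0(x)|\le3\delta\}\subseteq X\times\inte Y .
\]
For all small $\delta$ we find an $s$ with graph in $T$ such that $\Epec_s$ has no equilibrium. We first construct a ball-valued $\Sscr$ with no consensus equilibrium.

\textit{Step 1: confining equilibria to a finite set.} For a vector $v$ with $|v|<\delta$ and for $0\le t\le2\delta$, let $B(x,t)$ be the closed ball with center $s_0(x)+v$ and radius $t$. Put
\[
g_i(x,t)=\min_{y\in B(x,t)}\varphi_i(x,y).
\]
The function $g_i$ is continuous. It is Lipschitz in $x$ for the norm $\|x\|=\sum_j|x_j|$, with a constant $L_0$ independent of $i$, $v$ and $t$. Let $c=\min_i\min_T|\nabla_y\varphi_i|>0$. Following the unit field $-n_i$ from a minimizer for time $t'-t$ shows that
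\begin{equation}\label{eq:rate}
g_i(x,t')\le g_i(x,t)-c(t'-t),\qquad 0\le t\le t'\le2\delta .
\end{equation}

Fix $L>L_0/c$. Consider a finite family of pairs $(x^a,t_a)\in X\times(\delta/2,2\delta)$ such that every $x\in X$ is within $\delta/(2L)$ of some $x^a$. Define
\[
\rho(x)=\max_a\big(t_a-L\|x-x^a\|\big),\qquad\Sscr(x)=B(x,\rho(x)).
\]
Then $\rho$ is continuous and $0<\rho<2\delta$.

Let $(x,w)$ be a consensus equilibrium for this $\Sscr$, and let $a$ attain the maximum defining $\rho(x)$. If $x_i\ne x_i^a$, a deviation to $x_i^a$ raises $\rho$ by at least $L|x_i-x_i^a|$. By \eqref{eq:rate}, it lowers leader $i$'s cost by at least $(cL-L_0)|x_i-x_i^a|>0$. Therefore
\begin{equation}\label{eq:pin}
(x,\rho(x))=(x^a,t_a)\quad\text{for some }a .
\end{equation}

\textit{Step 2: excluding the finite set.} We choose $v$ and the family so that \eqref{eq:pin} is impossible.

Suppose first that (T1) fails. Then $E=\{z\in O:n_1(z)=\dots=n_N(z)\}$ has measure zero. Let $x\in\inte X$, and suppose $w$ minimizes every $\varphi_i(x,\cdot)$ over $B(x,\delta)$. Since $\nabla_y\varphi_i\neq0$, the optimality conditions give $s_0(x)+v=w+\delta n_i(x,w)$ for all $i$. Hence $(x,v)$ lies in the image of $E$ under the locally Lipschitz map
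\[
(x,w)\mapsto\big(x,\ w+\delta n_1(x,w)-s_0(x)\big).
\]
This image has measure zero. By Fubini's theorem we can choose $v$ so that, for almost every $x$, there is no common minimizer over $B(x,\delta)$. Choose the $x^a$ among these $x$, with $t_a=\delta$. A consensus equilibrium would provide a common minimizer by \eqref{eq:pin}, so none exists.

Suppose next that (T1) holds and (T2) fails, and take $v=0$. Near any point of the graph of $s_0$, use $x$, $\varphi_1$ and $m-1$ suitable components of $y$ as coordinates on a small box. By (T1), for fixed $x\in X$ each $\varphi_i$ is a strictly increasing function of $\varphi_1$ on this box. By compactness of the graph, for small $\delta$ all leaders therefore induce the same weak order on each fiber $\{y:(x,y)\in T\}$.

Given $x\in X$, let $y^*$ minimize $\varphi_1(x,\cdot)$ over $B(x,\delta)$. By \eqref{eq:rate},
\[
g_1(x,2\delta)<\varphi_1(x,y^*)<g_1(x,\delta/2).
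\]
Since (T2) fails on a dense set, Lemma~\ref{lem:local} gives cycles arbitrarily close to $(x,y^*)$. For each point $(x^a,y^a)$ of a close enough cycle, the intermediate value theorem gives $t_a\in(\delta/2,2\delta)$ with $g_1(x^a,t_a)=\varphi_1(x^a,y^a)$. The common order then gives $g_i(x^a,t_a)=\varphi_i(x^a,y^a)$ for all $i$.

Build the family from finitely many such cycles. If leader $i$ moves from $a$ to $a^+$ in one of them, then
\[
g_i(x^{a^+},\rho(x^{a^+}))\le g_i(x^{a^+},t_{a^+})<g_i(x^a,t_a).
\]
So a profile satisfying \eqref{eq:pin} admits a profitable deviation. Again there is no consensus equilibrium.

\textit{Step 3: passing to a unique response.} Let $\gamma$ be a continuous $1$-periodic map of $\Real$ onto the closed unit ball of $\Real^m$, that is, a Peano curve. With $\theta$ as in the proof of Theorem~\ref{thm:iff}, put
\[
s_\kappa(x)=s_0(x)+v+\rho(x)\,\gamma(\kappa\theta(x)),\qquad\kappa=1,2,\dots
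\]
Each $s_\kappa$ is a continuous selection of $\Sscr$. Suppose every $\Epec_{s_\kappa}$ has an equilibrium profile $x^\kappa$. Along a subsequence, $(x^\kappa,s_\kappa(x^\kappa))$ converges to some $(x,w)$ with $w\in\Sscr(x)$.

Fix $i$, a profile $x'=(x'_i,x\mi)$ with $x_i'\in\inte X_i$, and a vector $e$ with $|e|\le1$. Against her rivals' decisions in $x^\kappa$, leader $i$ can make $\gamma(\kappa\theta)$ equal to $e$ by shifting the first coordinate of $x_i'$ by at most $1/\kappa$. This deviation is feasible for large $\kappa$ and is not profitable. In the limit,
\[
\varphi_i(x,w)\le\varphi_i\big(x',\,s_0(x')+v+\rho(x')e\big).
\]
By continuity this holds for all $x_i'\in X_i$. Thus $(x,w)$ is a consensus equilibrium for $\Sscr$, contradicting Step~2.
\end{IEEEproof}

Theorem~\ref{thm:exist} and Propositions~\ref{prop:acyc} and~\ref{prop:generic} together give our main result for analytic objectives.

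\begin{theorem}[Dichotomy]\label{thm:dich}
Assume (A).
\begin{enumerate}
\item[(i)] If (T1) and (T2) hold, then $\Epec$ has a consensus equilibrium whenever $\Fscr$ is nonempty and compact.
\item[(ii)] Otherwise, the game with the single follower \eqref{eq:single} has no equilibrium for an open dense set of $s\in C(X,Y)$.
\end{enumerate}
In particular, (T1) and (T2) are necessary and sufficient for an equilibrium to exist for every admissible $\Sscr$.
\end{theorem}

\begin{remark}
Let $\varphi_i=\phi_i(x)+h(x,y)$, with analytic data and $\nabla_yh\ne0$. Then (T1) holds, and $\omega$ is a positive multiple of $dh+\alpha$, where $\alpha=\sum_i\nabla_{x_i}\phi_i^\top dx_i$. Condition (T2) says that $(dh+\alpha)\wedge d\alpha=0$. Inspecting the terms containing $dy$ shows that this means $d\alpha=0$, that is, the $\phi_i$ have an exact potential. For this additive form, the potential assumption of \cite{KS} is therefore necessary, and no convexity assumption on the $\phi_i$ can replace it.
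\end{remark}

\begin{remark}
Part (i) is false for $C^\infty$ objectives. Let $X_1=X_2=[-1,1]$, $Y=[0,1]$ and $P=y-x_1^2-x_2^2$. Let $\beta$ be smooth, zero on $[-\frac32,\infty)$ and positive elsewhere, with $|\beta'|<1$. Put
\[
\varphi_i=P+(-1)^i\sgn(x_1x_2)\,\beta(P).
\]
These functions are smooth, because $P\ge-1$ where $x_1x_2=0$. Each is locally a function of $P$ with positive derivative, so (T1) and (T2) hold. For $\Sscr\equiv\{0\}$, all best responses lie in $\{-1,1\}$. On $\{-1,1\}^2$ the costs are $-2+(-1)^ix_1x_2\beta(-2)$. This is matching pennies, so there is no equilibrium.
\end{remark}

\subsection{Revisiting the examples}\label{sec:ex}

\begin{example}[Congestion control]\label{ex:cong}
In \eqref{eq:cong}, let $\tau_i>0$ and $U_i$ be analytic, with $U_i'>0$. Then (T1) holds with $n=1$, and $r_i=(\tau_i'y-U_i')/\tau_i$. Condition (T2) reduces to
\[
\tau_i'(x_i)\,U_j'(x_j)=\tau_j'(x_j)\,U_i'(x_i),\qquad i\ne j .
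\]
The variables separate. Hence an equilibrium exists for every admissible behavior of the manager if and only if
\[
\tau_i=\mu\,U_i+c_i\qquad\forall i\in\Nscr,
\]
for constants $c_i$ and a common constant $\mu$.

The case $\mu=0$ gives flat tariffs, as in \cite{KS}. For $\mu\ne0$ the game is not quasi-potential even after weighting, since $\tau_i/\tau_j$ is not constant. It has the ordinal potential $(y-1/\mu)\prod_j\tau_j(x_j)$, of the kind found in \cite{MS} for Cournot competition. For every other analytic tariff, a generic continuous response leaves no equilibrium. This includes the proportional tariff $\tau_i=x_i$, on positive rates, with strictly concave utilities.
\end{example}

\begin{example}[Pang and Fukushima]
Let $X_1=X_2=[0,1]$, $Y=\Real$ and
\[
\varphi_1=\tfrac12x_1+h_1(y),\qquad\varphi_2=-\tfrac12x_2+h_2(y).
\]
For $h_1=y$ and $h_2=-y$, Pang and Fukushima \cite{PF} exhibited a follower with no equilibrium. For $h_1=h_2$, existence is shown in \cite{KS}.

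Let $h_1,h_2$ be analytic with nonvanishing derivatives. Condition (T1) says that $h_1'h_2'>0$. Since $r_1=1/(2|h_1'|)$ and $r_2=-1/(2|h_2'|)$, condition (T2) says that $h_2'/h_1'$ is constant. So existence is guaranteed exactly when $h_2$ is an increasing affine function of $h_1$. In particular, nonexistence is generic for the objectives of \cite{PF}. It remains generic for $h_1=y$ and $h_2=e^y$, although both leaders then rank the follower's decisions in the same way.
\end{example}

\section{Conclusions}\label{sec:conc}
We have characterized the responsive leader objectives that guarantee an equilibrium for every admissible follower game: there must be one leader profile from which no improvement cycle can be reached. For analytic objectives with nonvanishing gradients in the followers' variables, this is decided by the identities (T1) and (T2). When they fail, generic continuous responses admit no equilibrium.

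A particular follower game may of course have an equilibrium when the test fails, as in \cite{Sherali,Su,HST}. Theorem~\ref{thm:dich} shows that a proof of existence must then use properties of the followers' response that can be destroyed by a uniformly small perturbation.

\begin{thebibliography}{99}
\bibitem{KS} A.~A. Kulkarni and U.~V. Shanbhag, ``An existence result for hierarchical Stackelberg v/s Stackelberg games,'' arXiv:1401.0186, 2014.
\bibitem{PF} J.-S. Pang and M.~Fukushima, ``Quasi-variational inequalities, generalized Nash equilibria, and multi-leader-follower games,'' \textit{Comput. Manag. Sci.}, vol.~2, pp.~21--56, 2005.
\bibitem{AS} D.~Aussel and A.~Svensson, ``A short state of the art on multi-leader-follower games,'' in \textit{Bilevel Optimization: Advances and Next Challenges}. Springer, 2020, pp.~53--76.
\bibitem{Sherali} H.~D. Sherali, ``A multiple leader Stackelberg model and analysis,'' \textit{Oper. Res.}, vol.~32, pp.~390--404, 1984.
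\bibitem{Su} C.-L. Su, ``Analysis on the forward market equilibrium model,'' \textit{Oper. Res. Lett.}, vol.~35, pp.~74--82, 2007.
\bibitem{HST} M.~Herty, S.~Steffensen, and A.~Th\"unen, ``Solving quadratic multi-leader-follower games by smoothing the follower's best response,'' arXiv:1808.07941, 2018.
\bibitem{FFSS} B.~Franci, F.~Fabiani, M.~Schmidt, and M.~Staudigl, ``A Gauss-Seidel method for solving multi-leader-multi-follower games,'' arXiv:2404.02605, 2024.
\bibitem{MS} D.~Monderer and L.~S. Shapley, ``Potential games,'' \textit{Games Econ. Behav.}, vol.~14, pp.~124--143, 1996.
\bibitem{LM} M.~B. Lignola and J.~Morgan, ``Multi-leader-common-follower games with pessimistic leaders: approximate and viscosity solutions,'' \textit{Minimax Theory Appl.}, vol.~9, pp.~129--141, 2024.
\bibitem{Kuk} N.~S. Kukushkin, ``Nash equilibrium in compact-continuous games with a potential,'' \textit{Int. J. Game Theory}, vol.~40, pp.~387--392, 2011.
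\bibitem{Ber} T.~C. Bergstrom, ``Maximal elements of acyclic relations on compact sets,'' \textit{J. Econ. Theory}, vol.~10, pp.~403--404, 1975.
\bibitem{Wal} M.~Walker, ``On the existence of maximal elements,'' \textit{J. Econ. Theory}, vol.~16, pp.~470--474, 1977.
\bibitem{HK} T.~Harks and M.~Klimm, ``On the existence of pure Nash equilibria in weighted congestion games,'' \textit{Math. Oper. Res.}, vol.~37, pp.~419--436, 2012.
\bibitem{HR} L.~Hurwicz and M.~K. Richter, ``Ville axioms and consumer theory,'' \textit{Econometrica}, vol.~47, pp.~603--619, 1979.
\bibitem{Ewe} C.~Ewerhart, ``Ordinal potentials in smooth games,'' \textit{Econ. Theory}, vol.~70, pp.~1069--1100, 2020.
\bibitem{Hae} A.~Haefliger, ``Structures feuillet\'ees et cohomologie \`a valeur dans un faisceau de groupo\"{\i}des,'' \textit{Comment. Math. Helv.}, vol.~32, pp.~248--329, 1958.
\bibitem{CL} C.~Camacho and A.~Lins Neto, \textit{Geometric Theory of Foliations}. Birkh\"auser, 1985.
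\bibitem{Ger} R.~Geroch, ``Domain of dependence,'' \textit{J. Math. Phys.}, vol.~11, pp.~437--449, 1970.
\end{thebibliography}
\end{document}
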